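\documentclass{amsart}
\usepackage{amssymb,amsmath,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\SR}{\mathbb{SR}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Id}{{\rm Id}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title[Matrix sizes in the noncommutative S-lemma]{Matrix Sizes in the S-Lemma for Noncommutative Quadratic Forms with Many Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study implications between homogeneous quadratic inequalities with real coefficients in real symmetric matrix variables, assuming that the constraints are strictly feasible at some matrix size. For one constraint, Guo, Yan and Zhi showed that size one decides the implication. For $k$ constraints, we show that an implication valid at all sizes still has a certificate by nonnegative multipliers, and we determine exactly the least size that decides it. This size is given by the Radon--Hurwitz numbers and equals $2^{\sqrt{k/2}+O(1)}$. If the certificate may lose a factor $D>1$ in each inequality, the least size is polynomial in $k$. Its exponent is asymptotic to $1/\log_2D$ when $D$ and $\log k/\log D$ tend to infinity. For $D=1+\eps\le 3/2$ and $k\geq\eps^{-C}$, the exponent lies between $c/(\eps^2\log(1/\eps))$ and $C/\eps^2$, where $c,C>0$ are absolute constants.
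\end{abstract}

\maketitle

\section{introduction}

By the classical S-lemma, every quadratic consequence of one strictly feasible quadratic inequality is certified by a nonnegative multiplier. This fails for two constraints \cite{PT}. Complex variables allow two constraints, and quaternionic variables allow four \cite{HJZ}. Trace inequalities in a rectangular matrix variable allow a number of constraints quadratic in the number of columns \cite{Beck}. Guo, Yan and Zhi \cite[Theorem 1.1]{GYZ} proved an S-lemma in which the variables are symmetric matrices and the inequalities refer to the semidefinite order. For one homogeneous constraint with real coefficients, they showed that the implication for numbers, the implication for matrices of all sizes, and the existence of a multiplier are equivalent. We determine how far this theorem extends to many constraints, both exactly and approximately.

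We write $\SR^n$ for the real symmetric $n\times n$ matrices, $\langle A,B\rangle=\tr(A^TB)$, and $\|\cdot\|$ for the operator norm. A \emph{quadratic form} is a noncommutative polynomial $\sum_{i,j=1}^m a_{ij}x_ix_j$ with $a_{ij}=a_{ji}\in\R$. It is evaluated at tuples $X\in(\SR^n)^m$, and $n$ is called the \emph{size} of $X$. The form is \emph{positive semidefinite} if all its values are, or equivalently if $(a_{ij})\succeq0$. Define $d(0)=1$ and
\[
d(1),\ldots,d(8)=1,2,4,8,8,16,16,16,\qquad d(r+8)=16\,d(r)\quad(r\geq1).
\]
Then $2^{(r-1)/2}\le d(r)\le 2^{(r+2)/2}$. For $k\geq 1$ put
\[
r(k)=\max\{r \mid r(r+1)/2\le k+1\},\qquad N(k)=d(r(k)).
\]

Our first result says that the multipliers survive for any number of constraints, and that size one must be replaced by exactly $N(k)$.

\begin{theorem}\label{thm:exact}
Let $f,g_1,\ldots,g_k$ be quadratic forms in $m$ variables. Suppose that some tuple $\hat X$, of any size, satisfies $g_l(\hat X)\succ0$ for all $l$. Then the following are equivalent:
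\begin{enumerate}[\upshape (1)]
\item For all $X$ of size $N(k)$, if $g_l(X)\succeq0$ for all $l$, then $f(X)\succeq0$.
\item The same implication holds at every size.
\item There are $\lambda_1,\ldots,\lambda_k\geq0$ such that $f-\sum_l\lambda_lg_l$ is positive semidefinite.
\end{enumerate}
For every $k\geq2$ there is such a system, with $m=r(k)$ and $\hat X\in\R^m$, for which the implication holds at all sizes smaller than $N(k)$ and fails at size $N(k)$.
\end{theorem}

We have $\log_2N(k)=\sqrt{k/2}+O(1)$, and the first values are
\[
\begin{array}{c|cccccc}
k&1&2\text{--}4&5\text{--}8&9\text{--}19&20\text{--}53&54\text{--}64\\ \hline
N(k)&1&2&4&8&16&32
\end{array}
\]
The same proof treats one matrix-valued constraint whose coefficients are symmetric matrices.

\begin{theorem}\label{thm:matrix}
Let $f$ be a quadratic form and let $g=\sum_{i,j}B_{ij}x_ix_j$, where $B_{ij}=B_{ji}\in\SR^q$. Put $g(X)=\sum_{i,j}B_{ij}\otimes X_iX_j$, and suppose that $g(\hat X)\succ0$ for some $\hat X$. Then the following are equivalent:
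\begin{enumerate}[\upshape (1)]
\item For all $X$ of size $d(q)$, if $g(X)\succeq0$, then $f(X)\succeq0$.
\item The same implication holds at every size.
\item There is $\Lambda\succeq0$ such that $f-\sum_{i,j}\langle\Lambda,B_{ij}\rangle x_ix_j$ is positive semidefinite.
\end{enumerate}
For every $q\geq2$, the size $d(q)$ cannot be lowered, even if $\hat X\in\R^m$.
\end{theorem}

It is asked in \cite[Section 6.1]{GYZ} whether the projection in the matrix-valued S-lemma of that paper can be omitted. Since $B\mapsto\langle\Lambda,B\rangle$ is completely positive, Theorem \ref{thm:matrix} shows that it can for this class of $f$ and $g$, at the price of a size exponential in $q$.

One may hope to reduce the size by accepting an approximate certificate, as in the approximate S-lemma of Ben-Tal, Nemirovski and Roos \cite{BNR}. Write
\[
f=f^+-f^-,\qquad g_l=g_l^+-g_l^-\quad(1\le l\le k),
\]
with positive semidefinite quadratic forms $f^\pm,g_l^\pm$. For $D\geq1$, let $N(k,D)$ be the least $n$ such that the following holds for all such data, in any number of variables. If
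\begin{enumerate}[\upshape (a)]
\item some $\hat X$, of any size, satisfies $(g_l^+-Dg_l^-)(\hat X)\succ0$ for all $l$, and
\item every $X$ of size $n$ with $g_l(X)\succeq0$ for all $l$ satisfies $f(X)\succeq0$,
\end{enumerate}
then there are $\lambda_l\geq0$ such that
\begin{equation}\label{eq:cert}
Df^+-f^--\sum_{l=1}^k\lambda_l(g_l^+-Dg_l^-)\quad\text{is positive semidefinite.}
\end{equation}
Thus $N(k,1)=N(k)$. For every fixed $D>1$, polynomial size is both sufficient and necessary.

\begin{theorem}\label{thm:large}
For $k\geq1$ and $D>1$, with $\kappa=(D+1)/(2\sqrt D)$,
\[
d\left(\left\lfloor\frac{\log k}{\log(35\sqrt D)}\right\rfloor\right)\le N(k,D)\le
d\left(\left\lfloor\frac{\log (k+1)}{\log\kappa}\right\rfloor+1\right).
\]
In particular, $N(k,D)=k^{(1+o(1))/\log_2D}$ when $D\to\infty$ and $\log k/\log D\to\infty$.
\end{theorem}

These two bounds are far apart when $D$ is close to $1$. Our main lower bound determines the exponent in that range up to a factor $O(\log(1/\eps))$.

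\begin{theorem}\label{thm:small}
There are absolute constants $c,C>0$ such that, for $0<\eps\le1/2$ and $k\geq\eps^{-C}$,
\[
\frac{c\,\log k}{\eps^2\log(1/\eps)}\le\log N(k,1+\eps)\le\frac{C\log k}{\eps^2}.
\]
\end{theorem}

The upper bounds combine known tools. These are Tsirelson's realization of Gram matrices by anticommuting matrices \cite{Ts}, the rank bound of Barvinok and Pataki \cite{Bar,Pat}, and Gaussian rank reduction as in So, Ye and Zhang \cite{SYZ}. Chao, Reichardt, Sutherland and Vidick \cite{CRSV} combined random projections with anticommuting matrices in the same way to pack almost independent qubits.

The lower bounds are the main contribution. Forcing exact Clifford relations is a known source of exponential dimension bounds \cite{Ts,PV}. In Theorem \ref{thm:exact} this has to be done with the least possible number of homogeneous inequalities, in the presence of a scalar strictly feasible point. The bounds for approximate relations in \cite{CRSV,OV,Sl} require an error that tends to zero with the number of generators, so for fixed $\eps$ they do not grow with $k$. Lower bounds for the Johnson--Lindenstrauss lemma \cite{Alon,LN} (see also \cite{Jain}) concern the rank of a Gram matrix, and so give a bound on $n$ of the order that we need for $\log n$. Theorem \ref{thm:small} has the form of Alon's bound \cite{Alon}, with the logarithm of the matrix size in place of the dimension.

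\section{preliminaries}

\subsection{Clifford systems}
A \emph{Clifford system of rank $r$} is a tuple of real symmetric matrices $\gamma_1,\ldots,\gamma_r$ with $\gamma_a\gamma_b+\gamma_b\gamma_a=2\delta_{ab}\Id$. For a tuple $X$ and a real vector $u$, we write $X(u)=\sum_iu_iX_i$, and likewise $x(u)=\sum_iu_ix_i$. A Clifford system satisfies $\gamma(u)^2=|u|^2\Id$.

\begin{theorem}[Hurwitz, Radon; Adams, Lax and Phillips \cite{ALP}]\label{thm:ALP}
There is a Clifford system of rank $r$ and size $d(r)$. If $X\in(\SR^n)^r$ and $X(u)$ is invertible for every $u\neq0$, then $n\geq d(r)$.
\end{theorem}

The usual form of this bound is $r\le\rho(n/2)+1$, where $\rho$ is the Radon--Hurwitz function and $\rho(n/2)=0$ for odd $n$.

The orthogonal complement of the common kernel of a symmetric tuple is invariant under the tuple. By \emph{removing the common kernel} we mean restricting to this complement.

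\subsection{Gram matrices and multipliers}
Let $h=\sum C_{ij}x_ix_j$ with $C_{ij}=C_{ji}\in\SR^q$. For $M\in\SR^m$ put $h[M]=\sum C_{ij}M_{ij}$. If $X\in(\SR^n)^m$ and $\xi\in\R^n$, then $M_\xi=(\xi^TX_iX_j\xi)$ is positive semidefinite, and
\begin{equation}\label{eq:gram}
(\Id_q\otimes\xi)^Th(X)(\Id_q\otimes\xi)=h[M_\xi].
\end{equation}
The converse construction is Tsirelson's.

\begin{lemma}\label{lem:cliff}
If $M\succeq0$ has rank at most $r$, there is a tuple $X$ of size $d(r)$ such that $h(X)=h[M]\otimes\Id$ for every $h$ as above.
\end{lemma}

\begin{proof}
Write $M_{ij}=v_i^Tv_j$ with $v_i\in\R^r$, and take $X_i=\gamma(v_i)$. Then $X_iX_j+X_jX_i=2M_{ij}\Id$, and the claim follows from $C_{ij}=C_{ji}$.
\end{proof}

\begin{lemma}\label{lem:dual}
Let $f,g,\hat X$ be as in Theorem \ref{thm:matrix}. If statement {\rm(3)} of that theorem is false, then some $M\succeq0$ satisfies $f[M]<0$ and $g[M]\succ0$.
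\end{lemma}

\begin{proof}
Suppose there is no such $M$. The convex cone $\{(f[M],g[M])\mid M\succeq0\}$ then misses the open convex cone $\{(t,B)\mid t<0,\ B\succ0\}$. Separation gives $\mu\geq0$ and $\Lambda\succeq0$, not both zero, with $\mu f[M]\geq\langle\Lambda,g[M]\rangle$ for all $M\succeq0$. By \eqref{eq:gram} at $\hat X$, some $M\succeq0$ has $g[M]\succ0$. Hence $\mu>0$, and $\Lambda/\mu$ satisfies (3).
\end{proof}

\begin{theorem}[\cite{Bar,Pat}]\label{thm:BP}
If $k+1$ linear equations on $\SR^m$ have a positive semidefinite solution, then they have one of rank at most $r(k)$.
\end{theorem}

\section{S-lemma with many constraints}

We prove Theorems \ref{thm:exact} and \ref{thm:matrix} together. Fix a subspace $\mathcal L\subseteq\SR^q$ of dimension $k$ that contains $\Id_q$, and consider constraints $g=\sum B_{ij}x_ix_j$ with $B_{ij}=B_{ji}\in\mathcal L$. We show that Theorem \ref{thm:matrix} holds for this class with optimal size $N(k)$. Diagonal matrices give Theorem \ref{thm:exact}. For $\mathcal L=\SR^q$ we have $r(k)=q$, which gives Theorem \ref{thm:matrix}.

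\medskip
\noindent{\itshape Proof of Theorems \ref{thm:exact} and \ref{thm:matrix}.}
The implication (3)$\Rightarrow$(2) follows from \eqref{eq:gram}, and (2)$\Rightarrow$(1) is trivial. If (3) is false, take $M$ from Lemma \ref{lem:dual}. Prescribing $f[M]$ and $g[M]\in\mathcal L$ imposes $k+1$ linear equations, so we may assume that $M$ has rank at most $r(k)$. Lemma \ref{lem:cliff} then gives $X$ of size $N(k)$ with $g(X)\succ0$ and $f(X)\prec0$. Thus (1) is false.

For optimality, let $k\geq2$ and $r=r(k)\geq2$. List the forms
\[
x_ix_j+x_jx_i\quad(1\le i<j\le r),\qquad x_i^2-x_2^2\quad(3\le i\le r)
\]
as $h_1,\ldots,h_\nu$. Here $\nu=r(r+1)/2-2\le k-1$, so $\mathcal L$ contains orthonormal matrices $C_1,\ldots,C_\nu$ of trace zero. Fix any $\delta\in(0,1)$, and for $t>0$ put
\[
f=\delta x_1^2-x_2^2,\qquad g^{(t)}=t\,\Id_q\,(x_1^2-x_2^2)+\sum_{l=1}^\nu C_lh_l .
\]
At the scalar point $(1,0,\ldots,0)$ we have $g^{(t)}=t\,\Id_q\succ0$. At a Clifford system of size $d(r)$ we have $g^{(t)}=0$ and $f=(\delta-1)\Id\prec0$. It remains to show that, for small $t$, the implication holds at every size below $d(r)$.

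Suppose not. Then along a sequence $t\to0$ there are tuples $X$ of size less than $d(r)$ with $g^{(t)}(X)\succeq0$ and $f(X)\nsucceq0$. For each $\xi$, the matrix $g^{(t)}[M_\xi]$ is positive semidefinite, with trace $qt\,\xi^T(X_1^2-X_2^2)\xi$. Its inner product with $C_l$ is $h_l[M_\xi]$, and its Frobenius norm is at most its trace. Therefore
\begin{equation}\label{eq:near}
X_2^2\preceq X_1^2,\qquad \pm h_l(X)\preceq qt\,X_1^2 .
\end{equation}
In particular $X_i^2\preceq(1+qt)X_1^2$ for all $i$. As $X\neq0$, we may remove the common kernel and assume that $X_1$ is invertible.

Let $|X_1|=(X_1^2)^{1/2}$. The matrices $X_i|X_1|^{-1}$ are bounded. Along a subsequence they have a fixed size $n<d(r)$ and converge to matrices $U_i$. The matrix $U_1$ is symmetric and orthogonal, and \eqref{eq:near} gives
\[
U_i^TU_j+U_j^TU_i=0\quad(i\neq j),\qquad U_2^TU_2=\cdots=U_r^TU_r=:G.
\]
Since $f(X)\nsucceq0$, we have $\|G\|\geq\delta$. Each matrix $X(u)|X_1|^{-1}$ is similar to a symmetric matrix. Hence its limit $U(u)$ has only real eigenvalues.

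We claim that $U_i$ is symmetric for $i\geq2$. The matrix $U_1U_i$ is skew-symmetric, and so is $U_iU_1=U_1(U_1U_i)U_1$. Their sum is
\[
U_1U_i+U_iU_1=\lim_{\sigma\to0}\sigma^{-1}\big((U_1+\sigma U_i)^2-\Id\big),
\]
which has only real eigenvalues. Being skew-symmetric, it is zero. Thus $U_i^T=-U_1U_iU_1=U_i$.

So the $U_i$ are symmetric and anticommute, and $G=U_2^2$ commutes with all of them. On an eigenspace of $G$ with eigenvalue $\mu>0$, the matrices $U_1,\mu^{-1/2}U_2,\ldots,\mu^{-1/2}U_r$ form a Clifford system of rank $r$. Theorem \ref{thm:ALP} gives $n\geq d(r)$, a contradiction. \qed

\section{Approximate S-lemma with many constraints}

Both remaining lower bounds use constraints that compare two squares.

\begin{lemma}\label{lem:pairs}
Let $D'>D$, and let $\mathcal P$ be a nonempty set of at most $k$ ordered pairs of unit vectors in $\R^r$. If $N(k,D)$ is finite, there is a nonzero tuple $X$ of size $N(k,D)$ with
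\[
X(v)^2\preceq D'X(u)^2\qquad\text{for all }(u,v)\in\mathcal P.
\]
\end{lemma}

\begin{proof}
Take $f^+=0$ and $f^-=x_1^2$. For each pair take $g^+=D'x(u)^2$ and $g^-=x(v)^2$, repeating pairs to obtain $k$ constraints. At a Clifford system, every $g^+-Dg^-$ equals $(D'-D)\Id$, while $Df^+-f^-=-\Id$. Thus (a) holds and \eqref{eq:cert} is impossible. So (b) fails at size $N(k,D)$.
\end{proof}

\noindent{\itshape Proof of Theorem \ref{thm:large}.}
For the upper bound, let $R=\lfloor\log(k+1)/\log\kappa\rfloor+1$. Suppose that (a) holds and \eqref{eq:cert} has no solution. Lemma \ref{lem:dual} gives $M\succeq0$ such that $h^+[M]>Dh^-[M]$ for each of the $k+1$ pairs
\[
(h^+,h^-)=(f^-,f^+),\ (g_1^+,g_1^-),\ \ldots,\ (g_k^+,g_k^-).
\]
Fix one pair, with coefficient matrices $A^\pm$, and put $A=M^{1/2}(A^+-A^-)M^{1/2}$. Let $\alpha$ be the sum of the positive eigenvalues of $A$, and $-\beta$ the sum of the negative ones. Then $\beta\le h^-[M]$ and $\alpha-\beta>(D-1)h^-[M]$, so $\alpha>D\beta$. For a standard Gaussian vector $z$ and $\theta=(D-1)/(2\alpha)$,
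\[
\E e^{-\theta z^TAz/2}=\det(\Id+\theta A)^{-1/2}\le\big((1+\theta\alpha)(1-\theta\beta)\big)^{-1/2}\le\kappa^{-1}.
\]
Take independent copies $z_1,\ldots,z_R$ and put $M'=\sum_jM^{1/2}z_jz_j^TM^{1/2}$. By Markov's inequality, $h^+[M']\le h^-[M']$ has probability at most $\kappa^{-R}<1/(k+1)$. So some $M'\succeq0$ of rank at most $R$ has $f[M']<0$ and $g_l[M']>0$ for all $l$. By Lemma \ref{lem:cliff}, (b) fails at size $d(R)$.

For the lower bound, let $r=\lfloor\log k/\log(35\sqrt D)\rfloor$. We may assume $r\geq1$. The unit sphere of $\R^r$ has a $\sigma$-net with at most $(1+2/\sigma)^r$ points. Choose a $1/(3\sqrt D)$-net $\mathcal U$ and a $1/2$-net $\mathcal V$ with $|\mathcal U||\mathcal V|\le(35\sqrt D)^r\le k$. Apply Lemma \ref{lem:pairs} with $\mathcal P=\mathcal U\times\mathcal V$ and $D'=2D$, and remove the common kernel of the resulting tuple $X$.

For $\xi\neq0$, the linear map $L(w)=X(w)\xi$ is nonzero, and
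\[
\|L\|\le2\max_{v\in\mathcal V}|L(v)|\le2\sqrt{2D}\,\min_{u\in\mathcal U}|L(u)|.
\]
Every unit vector $w$ therefore satisfies
\[
|L(w)|\geq\Big(\frac1{2\sqrt{2D}}-\frac1{3\sqrt D}\Big)\|L\|>0.
\]
Thus $X(w)$ is invertible for all $w\neq0$, and Theorem \ref{thm:ALP} gives $N(k,D)\geq d(r)$. The asymptotic formula follows from $\log_2d(r)=r/2+O(1)$. \qed

\section{Approximate S-lemma with a factor close to one}

The net argument above needs a number of constraints exponential in the number of variables. Theorem \ref{thm:small} requires many more variables than $\log k$, so we replace Theorem \ref{thm:ALP} by an analytic argument.

Throughout this section $z$ is a standard Gaussian vector in $\R^r$. By Tchakaloff's theorem \cite{BT}, for each integer $s\geq0$ there are at most $\binom{r+2s+2}{2s+2}$ nodes $u\in\R^r$, with weights $w_u>0$, such that
\begin{equation}\label{eq:cub}
\E P(z)=\sum_uw_uP(u)\qquad\text{for all polynomials $P$ of degree at most }2s+2.
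\end{equation}
Let $\mathcal T(r,s)$ be the set of vectors $u/|u|$ for the nonzero nodes. It spans $\R^r$, because $\sum_u w_uuu^T=\Id$.

\begin{theorem}\label{thm:almost}
Let $s\geq2$ be an integer, $0<\eta\le10^{-4}$, and $r=\lceil s/\eta^2\rceil$. If $Z\in(\SR^n)^r$ satisfies
\[
(1-\eta)\Id\preceq Z(u)^2\preceq\Id\qquad\text{for all }u\in\mathcal T(r,s),
\]
then $\log(2n)\geq10^{-13}s/\eta^2$.
\end{theorem}

The proof has four steps. With $Y=Z/\sqrt r$, we first bound the Laplace transform of $Y(z)^2$ from above. An index computation turns this into a lower bound for the Laplace transform of $\sum_aY_a\otimes\gamma_a$. We then deduce that such a sum has large norm, and finally that a large norm forces a large size.

Let $\tau$ denote the normalized trace on matrices of any size. Fix a Clifford system $\gamma_0,\gamma_1,\ldots,\gamma_r$ of size $p$. For $S\subseteq\{1,\ldots,r\}$, let $\gamma_S$ be the product of the $\gamma_a$, $a\in S$, in increasing order. Then
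\begin{equation}\label{eq:words}
\gamma_S^T=(-1)^{|S|(|S|-1)/2}\gamma_S,\qquad\tau(\gamma_S)=0\quad(S\neq\emptyset).
\end{equation}
For the second identity, conjugate by $\gamma_0$ if $|S|$ is odd, and by a factor of $\gamma_S$ if $|S|$ is even.

\subsection{From the nodes to a Gaussian vector}

\begin{lemma}\label{lem:laplace}
Under the assumptions of Theorem \ref{thm:almost}, let $Y=Z/\sqrt r$ and $\lambda=s/(80\eta)$. Then
\[
\sum_aY_a^2\preceq\Id,\qquad \E e^{-\lambda Y(z)^2}\preceq e^{-(1-60\eta)\lambda}\,\Id .
\]
\end{lemma}

\begin{proof}
Write
\[
F(u)=\frac{|u|^2}{r}\Id-Y(u)^2=\sum_{a,b}F_{ab}u_au_b,\qquad F_{ab}=F_{ba}\in\SR^n.
\]
At every node, $0\preceq F(u)\preceq\eta|u|^2r^{-1}\Id$. By \eqref{eq:cub}, $\Id-\sum_aY_a^2=\E F(z)\succeq0$.

Decompose the Gaussian $L^2$ space of $\R^n$-valued functions into the spaces $\mathcal H_\ell$ spanned by Hermite polynomials of degree $\ell$. Multiplication by $z_a$ is $\partial_a+\partial_a^*$. Moreover $\partial_a\partial_b^*-\partial_b^*\partial_a=\delta_{ab}$, and $\sum_a\partial_a^*\partial_a=\ell$ on $\mathcal H_\ell$. Consequently $\E|z|^2|P(z)|^2=(r+2\ell)\|P\|_2^2$ for $P\in\mathcal H_\ell$.

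Let $P\in\mathcal H_\ell$ and $P'\in\mathcal H_{\ell'}$ with $\ell,\ell'\le s\le r$. Using \eqref{eq:cub}, the Cauchy--Schwarz inequality, and \eqref{eq:cub} again, we obtain
\begin{equation}\label{eq:low}
|\E\, P^TFP'|\le\frac\eta r\sum_uw_u|u|^2|P(u)||P'(u)|\le3\eta\|P\|_2\|P'\|_2 .
\end{equation}
Multiplication by $F$ equals $F_-+F_-^*+F_0+F_c$, where
\[
F_-=\sum F_{ab}\partial_a\partial_b,\qquad F_0=2\sum F_{ab}\partial_a^*\partial_b,\qquad F_c=\sum F_{aa}.
\]
Let $\alpha_\ell$ and $\beta_\ell$ be the norms of $F_-$ and $F_0$ on $\mathcal H_\ell$. By \eqref{eq:low}, $\|F_c\|\le3\eta$, and $\alpha_\ell\le3\eta$, $\beta_\ell\le6\eta$ for $\ell\le s$.

These bounds propagate to higher degrees. For $P\in\mathcal H_\ell$ with $\ell\geq3$,
\begin{align*}
(\ell-2)\|F_-P\|_2^2&=\sum_a\|F_-\partial_aP\|_2^2\le\ell\,\alpha_{\ell-1}^2\|P\|_2^2,\\
(\ell-1)|\langle P,F_0P\rangle|&=\Big|\sum_a\langle\partial_aP,F_0\partial_aP\rangle\Big|\le\ell\,\beta_{\ell-1}\|P\|_2^2 .
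\end{align*}
Since $F_0$ is self-adjoint on $\mathcal H_\ell$, both $\alpha_\ell^2/(\ell(\ell-1))$ and $\beta_\ell/\ell$ are nonincreasing for $\ell\geq2$. Hence, for all $\ell$,
\[
\alpha_\ell\le5\eta\max(1,\ell/s),\qquad\beta_\ell\le6\eta\max(1,\ell/s).
\]
Each of the four operators maps distinct spaces $\mathcal H_\ell$ to orthogonal spaces. So on polynomials of degree at most $2j$, multiplication by $F$ has norm at most
\[
19\eta\max\big(1,(2j+2)/s\big)\le40\eta(1+j/s).
\]
For a unit vector $\xi$, the polynomial $F^j\xi$ has degree at most $2j$. Therefore
\[
\|e^{\lambda F}\xi\|_2\le\sum_{j\geq0}\Big(\frac{40\eta\lambda}{s}\Big)^j\frac{s(s+1)\cdots(s+j-1)}{j!}=2^s .
\]
By the Cauchy--Schwarz inequality,
\[
\E\,\xi^Te^{-\lambda Y(z)^2}\xi\le2^s\big(\E e^{-2\lambda|z|^2/r}\big)^{1/2}=2^s(1+4\lambda/r)^{-r/4}\le2^se^{-\lambda+2\lambda^2/r}.
\]
Finally, $s\log2\le56\eta\lambda$ and $2\lambda/r\le\eta$.
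\end{proof}

\subsection{An inequality from an index computation}
For $Y\in(\SR^n)^r$ put $H=\sum_{a=1}^rY_a\otimes\gamma_a$. The next lemma needs no assumption on $Y$. Its proof uses a Dirac operator with a potential, as in Witten's work \cite{Wit}, the McKean--Singer formula \cite{MS}, and the path integral proof of the Golden--Thompson--Symanzik inequality \cite{Sim}.

\begin{lemma}\label{lem:index}
For every $Y\in(\SR^n)^r$,
\[
\E\,\tau\exp\Big(H-\tfrac12Y(z)^2\otimes\Id\Big)\geq1 .
\]
\end{lemma}

\begin{proof}
Let $R>0$, and consider $\R^{np}$-valued functions on the torus $(\R/2\pi R\mathbb Z)^r$. Put
\[
A(u)=\sum_aR\sin(u_a/R)\,Y_a\otimes\Id,\qquad
Q=(\Id\otimes\gamma_0)\Big(\sum_a(\Id\otimes\gamma_a)\partial_a+A(u)\Big).
\]
The operator $Q$ is self-adjoint and elliptic. As $A(u)$ commutes with every $\Id\otimes\gamma_a$,
\[
Q^2=-\Delta+W(u),\qquad W(u)=A(u)^2-\sum_a\cos(u_a/R)\,Y_a\otimes\gamma_a .
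\]

Let $\Pi$ be the reflection $\psi(u)\mapsto\psi(-u)$. Since $A$ is odd, $Q\Pi=-\Pi Q$. Thus $Q$ exchanges the even and odd parts of each eigenspace of $Q^2$ with nonzero eigenvalue. It follows that $\operatorname{Tr}(\Pi e^{-Q^2})$ is the index of $Q$ as a map from even functions in the Sobolev space $W^{1,2}$ to odd functions in $L^2$. Multiplication by $A$ is compact between these spaces, so the index can be computed with $A=0$. In that case the kernel of $Q$ consists of the constants, which are even. Hence
\begin{equation}\label{eq:index}
\operatorname{Tr}(\Pi e^{-Q^2})=np .
\end{equation}

Let $h_t$ be the kernel of $e^{t\Delta}$. By the Feynman--Kac formula, the left side of \eqref{eq:index} equals
\[
\int h_1(-u,u)\;\E\Big[\lim_{J\to\infty}\tr\prod_{j=1}^Je^{-W(\omega_{j/J})/J}\Big]\,du,
\]
where $\omega$ is the Brownian bridge from $-u$ to $u$ for the generator $\Delta$. H\"older's inequality for Schatten norms gives
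\[
\Big|\tr\prod_{j=1}^Je^{-W(\omega_{j/J})/J}\Big|\le\prod_{j=1}^J\big(\tr e^{-W(\omega_{j/J})}\big)^{1/J}\le\frac1J\sum_{j=1}^J\tr e^{-W(\omega_{j/J})}.
\]
After integration in $u$, the position $\omega_t$ has density
\[
\int h_t(-u,w)h_{1-t}(w,u)\,du=h_1(w,-w),
\]
which does not depend on $t$. So \eqref{eq:index} implies
\begin{equation}\label{eq:torus}
1\le\int h_1(w,-w)\,\tau\big(e^{-W(w)}\big)\,dw .
\end{equation}

Now
\[
h_1(w,-w)=\prod_a\sum_{j\in\mathbb Z}\frac{1}{2\sqrt\pi}\,e^{-(w_a+\pi Rj)^2}
\]
is the density on the torus of $z/\sqrt2+\pi Rb$, where $b$ is uniform in $\{0,1\}^r$ and independent of $z$. Put $\sigma_a=(-1)^{b_a}$ and $z'_a=\sigma_az_a$. As $R\to\infty$, the value of $-W$ at this point tends to
\[
\sum_a\sigma_aY_a\otimes\gamma_a-\tfrac12Y(z')^2\otimes\Id .
\]
The vector $z'$ is standard Gaussian. The signs $\sigma_a$ can be removed by conjugation, since conjugation by $\gamma_0\gamma_a$ changes the sign of $\gamma_a$ alone among $\gamma_1,\ldots,\gamma_r$. Since $\tau(e^{-W})\le\exp\sum_a\|Y_a\|$, bounded convergence in \eqref{eq:torus} finishes the proof.
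\end{proof}

\subsection{From the Laplace transform to the norm}
If $\tau(e^{\theta H})\geq e^{(1-\delta)\theta^2/2}$, then trivially $\|H\|\geq(1-\delta)\theta/2$. We gain a further factor of order $\delta^{-1/2}$ by using about $1/\delta$ copies of the Clifford system. The spectral estimate \eqref{eq:markov} below is the one behind Ball's Markov type inequality for Hilbert space \cite{Ball}.

\begin{lemma}\label{lem:amplify}
Let $\lambda>0$ and $0<\delta\le1/64$. Suppose that $Y\in(\SR^n)^r$ satisfies
\[
\sum_aY_a^2\preceq\Id,\qquad\E e^{-\lambda Y(z)^2}\preceq e^{-(1-\delta)\lambda}\,\Id .
\]
Then some Clifford system $\bar\gamma$ of rank $r$ satisfies $\|\sum_aY_a\otimes\bar\gamma_a\|^2\geq\lambda/(80\delta)$.
\end{lemma}

\begin{proof}
Let $\theta_0=\sqrt{2\lambda}$. Apply Lemma \ref{lem:index} to $\theta_0Y$, and then the Golden--Thompson inequality $\tau(e^{A+B})\le\tau(e^Ae^B)$. This gives
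\begin{equation}\label{eq:free}
\log\tau(e^{\theta_0H})\geq(1-\delta)\theta_0^2/2 .
\end{equation}

\emph{Step 1: three inner products.} For $\theta>0$ let $K=e^{\theta H/2}/\tau(e^{\theta H})^{1/2}$. For $A,B\in(\SR^n)^r$ and $t\in[0,1]$ define
\[
(A,B)_t=\sum_a\tau\big(K^{2t}(A_a\otimes\gamma_0)K^{2-2t}(B_a\otimes\gamma_0)\big),\qquad
(A,B)_*=\int_0^1(A,B)_t\,dt .
\]
In an eigenbasis of $K$, the forms $(\cdot,\cdot)_{1/2}$, $(\cdot,\cdot)_*$ and $(\cdot,\cdot)_0$ are weighted sums of products of corresponding matrix entries. The weights are the geometric, logarithmic and arithmetic means of two eigenvalues of $K^2$. The logarithmic mean lies between the geometric mean and the average of the other two. Hence
\begin{equation}\label{eq:means}
(A,A)_{1/2}\le(A,A)_*\le\tfrac12\big((A,A)_{1/2}+(A,A)_0\big)\le(A,A)_0 .
\end{equation}
By assumption, $(Y,Y)_0\le1$.

Put $\Gamma_a=\Id\otimes\gamma_a$. For $a\geq1$ we have $H\Gamma_a+\Gamma_aH=2Y_a\otimes\Id$, so
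\[
e^{\theta H}\Gamma_a-\Gamma_ae^{-\theta H}=2\theta\int_0^1e^{t\theta H}(Y_a\otimes\Id)e^{-(1-t)\theta H}\,dt .
\]
Multiply by $B_a\otimes\Id$, take traces, and use $\Gamma_0H\Gamma_0=-H$. Summing over $a$ gives
\begin{equation}\label{eq:parts}
\tau\Big(K^2\sum_aB_a\otimes\gamma_a\Big)=\theta\,(Y,B)_* .
\end{equation}
In particular $\frac{d}{d\theta}\log\tau(e^{\theta H})=\theta(Y,Y)_*$. By \eqref{eq:free}, the nonnegative function $\theta(1-(Y,Y)_*)$ has integral at most $\delta\theta_0^2/2$ over $[0,\theta_0]$. So there is $\theta\in[\theta_0/\sqrt2,\theta_0]$ with $(Y,Y)_*\geq1-2\delta$. Fix this $\theta$. By \eqref{eq:means},
\begin{equation}\label{eq:choice}
\theta^2\geq\lambda,\qquad (Y,Y)_{1/2}\geq1-4\delta .
\end{equation}

\emph{Step 2: a self-adjoint contraction.} Expand $K=\sum_SK_S\otimes\gamma_S$. Since $K$ is symmetric, \eqref{eq:words} gives $K_S^T=\pm K_S$. The matrix
\[
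\varrho=\sum_SK_S^TK_S=\sum_SK_SK_S^T
\]
is the normalized partial trace of $K^2$. Thus $\varrho\succ0$, $\tau(\varrho)=1$, and $(A,A)_0=\sum_a\tau(\varrho A_a^2)$. With $V_S=K_S\varrho^{-1/2}$ we have
\begin{equation}\label{eq:kraus}
\sum_SV_S^TV_S=\Id,\qquad\sum_SV_S\varrho V_S^T=\varrho .
\end{equation}
Define $\phi:\SR^n\to\SR^n$ by $\phi(B)=\sum_S(-1)^{|S|}V_S^TBV_S$. By \eqref{eq:kraus}, $\phi(B)$ is a compression of $\bigoplus_S(-1)^{|S|}B$. Hence $\|\phi(B)\|\le\|B\|$ and $\phi(B)^2\preceq\sum_SV_S^TB^2V_S$. Letting $\phi$ act on each entry of a tuple, we get $(\phi A,\phi A)_0\le(A,A)_0$.

Consider also the inner product $[A,B]=\sum_a\tau(\varrho^{1/2}A_a\varrho^{1/2}B_a)$. It satisfies $[Y,Y]\le(Y,Y)_0\le1$, and
\[
[\phi A,B]=\sum_{a,S}(-1)^{|S|}\tau(K_S^TA_aK_SB_a)=(A,B)_{1/2}.
\]
So $\phi$ is self-adjoint for $[\cdot,\cdot]$. Its eigenvalues lie in $[-1,1]$, because it does not increase the operator norm. On this interval $\mu^j\geq j\mu-(j-1)$ for $j\geq1$. With \eqref{eq:choice} this gives
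\begin{equation}\label{eq:markov}
(Y,\phi^{j-1}Y)_{1/2}=[Y,\phi^jY]\geq j[Y,\phi Y]-(j-1)[Y,Y]\geq1-4j\delta .
\end{equation}
The form $(\cdot,\cdot)_*-(\cdot,\cdot)_{1/2}$ is positive semidefinite. Its quadratic value is at most $4\delta$ at $Y$ and at most $1$ at $\phi^{j-1}Y$. Put $J=\lfloor1/(16\delta)\rfloor\geq1/(20\delta)$. The Cauchy--Schwarz inequality now gives
\begin{equation}\label{eq:half}
(Y,\phi^{j-1}Y)_*\geq1-4j\delta-2\sqrt\delta\geq\tfrac12\qquad(1\le j\le J).
\end{equation}

\emph{Step 3: a test vector.} Take a Clifford system of rank $Jr+1$, and label $Jr$ of its members as $\gamma_a^{(j)}$, with $1\le a\le r$ and $1\le j\le J$. As in \eqref{eq:words}, nonempty products of distinct labelled members have trace zero. Put
\[
V^{(j)}=\sum_SV_S\otimes\gamma_S^{(j)},\qquad\Psi=V^{(J)}\cdots V^{(1)}(\varrho^{1/2}\otimes\Id).
\]
By \eqref{eq:kraus}, $\tau(\Psi^T\Psi)=1$.

Expand $\tau\big(\Psi^T(Y_a\otimes\gamma_a^{(j)})\Psi\big)$. A term vanishes unless, for each $i\neq j$, the same set $S$ is chosen in $V^{(i)}$ and in its transpose. For $i>j$, moving $\gamma_S^{(i)}$ past $\gamma_a^{(j)}$ gives the sign $(-1)^{|S|}$, so each such $i$ applies $\phi$ once to $Y_a$. The factors with $i<j$ leave $\varrho$ unchanged, by \eqref{eq:kraus}. Finally, $V^{(j)}(\varrho\otimes\Id)(V^{(j)})^T$ is a copy of $K^2$. By \eqref{eq:parts} and \eqref{eq:half},
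\[
\sum_a\tau\big(\Psi^T(Y_a\otimes\gamma_a^{(j)})\Psi\big)
=\tau\Big(K^2\sum_a\phi^{J-j}(Y_a)\otimes\gamma_a\Big)\geq\frac\theta2 .
\]
The matrices $\bar\gamma_a=J^{-1/2}\sum_j\gamma_a^{(j)}$ form a Clifford system. Summing over $j$ gives $\|\sum_aY_a\otimes\bar\gamma_a\|\geq\theta\sqrt J/2$, and $\theta^2J/4\geq\lambda/(80\delta)$.
\end{proof}

\subsection{From the norm to the size}

\begin{lemma}\label{lem:size}
Let $Y\in(\SR^n)^r$ with $\sum_aY_a^2\preceq\Id$. Every Clifford system $\gamma$ of rank $r$ satisfies
\[
\Big\|\sum_aY_a\otimes\gamma_a\Big\|^2\le2\sqrt{r\log(2n)} .
\]
\end{lemma}

\begin{proof}
By the singular value decomposition, a unit vector has the form $\psi=\sum_i\sigma_iv_i\otimes w_i$, with at most $n$ terms, orthonormal families $(v_i)$ and $(w_i)$, $\sigma_i>0$ and $\sum\sigma_i^2=1$. By the Cauchy--Schwarz inequality,
\[
\Big(\psi^T\sum_a(Y_a\otimes\gamma_a)\psi\Big)^2\le
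\Big(\sum_{a,i,j}\sigma_i\sigma_j(v_i^TY_av_j)^2\Big)\Big(\sum_{a,i,j}\sigma_i\sigma_j(w_i^T\gamma_aw_j)^2\Big).
\]
The first factor is at most $\sum_{a,i}\sigma_i^2|Y_av_i|^2\le1$. The second is $\beta=\omega^TG\omega$, where $\omega=\sum_i\sigma_iw_i\otimes w_i$ and $G=\sum_a\gamma_a\otimes\gamma_a$.

The summands of $G$ are commuting involutions. For $t>0$ and $\mu=\tanh t$, we therefore have
\[
(w_i\otimes w_i)^Te^{tG}(w_j\otimes w_j)
=\cosh^r t\;(w_i\otimes w_j)^T\Big(\sum_S\mu^{|S|}\gamma_S\otimes\gamma_S^T\Big)(w_j\otimes w_i).
\]
Let $\mathrm i$ be the imaginary unit. Since $(-1)^{\ell(\ell-1)/2}=\operatorname{Re}((1-\mathrm i)\mathrm i^\ell)$, the sum over $S$ is the real part of $(1-\mathrm i)\prod_a(\Id+\mathrm i\mu\,\gamma_a\otimes\gamma_a)$. Its norm is thus at most $\sqrt2(1+\mu^2)^{r/2}$. By Jensen's inequality,
\[
e^{t\beta}\le\omega^Te^{tG}\omega\le\sqrt2\Big(\sum_i\sigma_i\Big)^2(\cosh2t)^{r/2}\le2n\,e^{rt^2}.
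\]
Taking $t=\sqrt{\log(2n)/r}$ gives $\beta\le2\sqrt{r\log(2n)}$.
\end{proof}

\subsection{Proofs of Theorems \ref{thm:almost} and \ref{thm:small}}\mbox{}

\medskip
\noindent{\itshape Proof of Theorem \ref{thm:almost}.}
By Lemma \ref{lem:laplace}, we may apply Lemma \ref{lem:amplify} to $Y=Z/\sqrt r$ with $\lambda=s/(80\eta)$ and $\delta=60\eta\le1/64$. Lemma \ref{lem:size} then gives
\[
2\sqrt{r\log(2n)}\geq\frac{\lambda}{80\delta}=\frac{s}{384000\,\eta^2}.
\]
The claim follows from $r\le2s/\eta^2$. \qed

\medskip
\noindent{\itshape Proof of Theorem \ref{thm:small}.}
For $D=1+\eps$ we have $\kappa=1+(\sqrt D-1)^2/(2\sqrt D)$, so $\log\kappa$ has order $\eps^2$. The upper bound thus follows from Theorem \ref{thm:large}. For $10^{-5}\le\eps\le1/2$ the lower bound also follows from that theorem, with $c$ small and $C$ large.

Let $\eps<10^{-5}$ and $C\geq24$. Put
\[
\eta=4\eps,\qquad s=\Big\lfloor\frac{\log k}{12\log(1/\eps)}\Big\rfloor\geq2,\qquad r=\lceil s/\eta^2\rceil,\qquad\mathcal T=\mathcal T(r,s).
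\]
Since $2s+2\le3s$ and $r\le2s/\eta^2$,
\[
|\mathcal T|\le\binom{r+2s+2}{2s+2}\le\big(e(1+\eta^{-2})\big)^{3s}\le\eps^{-6s}\le\sqrt k .
\]
Apply Lemma \ref{lem:pairs} with $\mathcal P=\mathcal T\times\mathcal T$ and $D'=1+2\eps$. For the resulting tuple $X$, all the matrices $X(u)$ with $u\in\mathcal T$ have the same kernel. As $\mathcal T$ spans $\R^r$, this is the common kernel of $X$, and we remove it. Fix $u_0\in\mathcal T$ and put
\[
U_a=(D')^{-1/2}X_aX(u_0)^{-1},\qquad Z_a=\begin{pmatrix}0&U_a^T\\U_a&0\end{pmatrix}.
\]
For $u\in\mathcal T$, the singular values of the square matrix $U(u)$ lie in $[1/D',1]$. Since $(D')^{-2}\geq1-\eta$, the tuple $Z$ satisfies the assumptions of Theorem \ref{thm:almost}. Its size is at most $2N(k,1+\eps)$, so
\[
\log\big(4N(k,1+\eps)\big)\geq10^{-13}\frac{s}{16\,\eps^2}.
\]
We have $s\geq\log k/(24\log(1/\eps))\geq C/24$. For a sufficiently large absolute constant $C$, the right side is at least $2\log4$, and the lower bound follows. \qed

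\subsection*{Some discussions}
Homogeneity cannot be dropped from Theorem \ref{thm:exact}, already for $k=2$. The strictly feasible constraints $\Id+X\succeq0$ and $\Id-X\succeq0$ imply $\Id-X^2\succeq0$ at every size. However, $1-x^2-\lambda_1(1+x)-\lambda_2(1-x)$ takes negative values for all constants $\lambda_1,\lambda_2$.

The extremal systems for Theorems \ref{thm:exact} and \ref{thm:matrix} have scalar strictly feasible points. Those for Theorems \ref{thm:large} and \ref{thm:small} are strictly feasible at Clifford systems, as the hypothesis of \cite{GYZ} allows, and have only the zero solution at small sizes. We do not claim these two lower bounds for systems with a scalar strictly feasible point.

Finally, we do not know whether the factor $\log(1/\eps)$ in Theorem \ref{thm:small} can be removed. It enters the proof only through the number of nodes in \eqref{eq:cub}.

\end{document}
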